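# Dropping the Box: The Risk of Averaged Alternating Projections for Private Similarity Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cosine Gram matrix can be released with differential privacy by adding Gaussian noise of scale $\sigma$ and projecting onto the correlation matrices. The risk bounds for this mechanism concern the exact projection. Scalable implementations instead run averaged alternating projections (AAP) between the PSD cone and an entrywise box, and converge to a different matrix. We show that the accuracy of that matrix is decided by a redundant constraint. With the box $|S_{ij}|\le1$, the worst-case squared Frobenius risk is $\Theta(n^2\min\{\sigma^2,1\})$, the same order as for clipping alone. Without the box the feasible set is unchanged, but the risk is $\mathcal O(\min\{\sigma n^{3/2},\sigma^2nr\})$ at every Gram matrix of rank $r$, with no regularity assumption. At constant noise the two worst-case risks differ by a factor of order at least $\sqrt n$, and at least $n$ on rank-one inputs. We also determine the error along the whole box-free trajectory. Up to the final error level, its square follows a universal curve that decays as $t^{-7/3}$.

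## 1 Introduction

Let $\mathbf S$ be the Gram matrix of $n$ private unit vectors. The perturb-and-project mechanism of Cohen-Addad et al. [2] and the ScoreShield mechanism of Razeghi and Rahimi [1] add Gaussian noise to $\mathbf S$ and return the nearest feasible matrix. This lowers the squared Frobenius risk from $\Theta(\sigma^2n^2)$ to $\mathcal O(\sigma n^{3/2})$. Under a local "Gram-smoothness" condition at a rank-$r$ input, [1] also obtains $\mathcal O(\sigma^2nr)$.

Finding the nearest feasible matrix is a semidefinite program. Both papers therefore propose a cheaper iteration, which repeatedly averages the projection onto the PSD cone with an entrywise clipping. Razeghi and Rahimi point out that its limit is feasible but need not be the nearest feasible point, and they exclude it from their risk bounds. General convergence theory says only that the limit is no worse than the noisy input.

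This raises a statistical question: *does an iteration that only seeks feasibility also remove the noise?* We show that the answer depends on how the feasible set is written as an intersection.

**Main Contributions.**

1. **Lower Bounds for Clipped AAP:** The iteration of [1] is biased at every input other than the identity. Its worst-case risk is $\Theta(n^2\min\{\sigma^2,1\})$, so the exact-projection bound fails throughout the range $n^{-1/2}\ll\sigma\ll n^{1/2}$ (Theorem 3.1). Under record-level adjacency with fixed privacy parameters, it improves on the constant output $\mathbf I$ by at most $o(n^2)$ (Theorem 3.2).
2. **Rank-Adaptive Guarantees for Box-Free AAP:** If the clipping is omitted, the limit satisfies both the global and the rank-aware bound of [1]. Neither Gram-smoothness nor incoherence is needed, and the rank can be replaced by an effective rank (Theorem 3.3).
3. **A Universal Risk Curve:** Up to the final error level, the box-free error at step $t$ does not depend on the input (Theorem 3.4). At effective rank $r$, order $(n/r)^{3/7}$ iterations are necessary and sufficient to reach that level (Corollary 3.5).

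**Positioning.** We know of no earlier risk bound for these iterations, started at the noisy matrix, that improves in order on the naïve one, and of no earlier risk lower bound for them.

**Notation.** All matrices are real symmetric and $n\times n$, with $n\ge2$, unless stated otherwise. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The projection of $\mathbf X$ onto the PSD cone is $\mathbf X_+$, and the empirical spectral distribution of $\mathbf X$ is $\mu_{\mathbf X}$. The map $\operatorname{diag}$ extracts a diagonal and $\operatorname{Diag}$ forms a diagonal matrix. The function $\operatorname{clip}$ projects onto $[-1,1]$, and $W_2$ is the quadratic Wasserstein distance. The letters $c,C$ denote positive universal constants that may change from line to line.

**Related Work.** The analysis of projection mechanisms by Gaussian width goes back to Nikolov, Talwar and Zhang [3]. For exact projection onto PSD matrices of fixed trace, rank-adaptive bounds are known from quantum tomography [4].

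The closest result on inexact projection is due to Surawy-Stepney et al. [5]. They first project exactly onto the trace-one PSD matrices, and then run any iteration that does not increase the error. Their statistical gain comes from the first step, which AAP does not contain. Our proof also uses the standard splitting of the noise relative to the range of the signal [6].

Higham [7] computes the nearest correlation matrix by alternating projections with Dykstra's correction. We use no correction. Deterministic power laws for alternating projections onto the PSD cone arise from nontransversal intersections [8]. Our intersection contains a positive definite matrix, and the power law comes from the edge of the noise spectrum, as in the average-case analysis of quadratic optimization [9]. Al-Ghattas [10] compares the risks of exact projections onto nested sets. Here the set stays fixed and only its description changes.

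## 2 Preliminaries

**Setup.** The input $\mathbf S$ lies in the elliptope
$$\mathcal E_n=\{\mathbf X\succeq0:\operatorname{diag}\mathbf X=\mathbf 1\}.$$
Its eigenvalues $s_1,\dots,s_n$ are nonnegative and sum to $n$. As in [1], the noise is $\mathbf G=\frac12(\mathbf W+\mathbf W^\top)$, where the nonsymmetric matrix $\mathbf W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. The law of $\mathbf G$ is invariant under orthogonal conjugation, and $\mathbb E\|\mathbf G\|^2=\sigma^2n(n+1)/2$.

**Differential Privacy.** The matrix $\mathbf S+\mathbf G$ is $(\varepsilon,\delta)$-DP when $\sigma=\eta\Delta$. Here $\Delta$ is the Frobenius sensitivity and $\eta=\eta_{\varepsilon,\delta}$ is a valid Gaussian noise multiplier [11]. We use the two adjacency relations of [1]:

- **(O)** Output-space adjacency has fixed $\Delta$, so $\sigma=\Theta(1)$.
- **(R)** Record-level adjacency has $\Delta=2\sqrt{2(n-1)}$, so $\sigma=\Theta(\eta\sqrt n)$.

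Every estimator below is a function of $\mathbf S+\mathbf G$ and therefore inherits its privacy guarantee.

**Convex Geometry.** Let
$$\mathcal A=\{\mathbf X:\operatorname{diag}\mathbf X=\mathbf 1\},\qquad \mathcal B=\{\mathbf X\in\mathcal A:|X_{ij}|\le1\text{ for all }i,j\}.$$
Each of these sets meets the PSD cone exactly in $\mathcal E_n$. Projection onto $\mathcal A$ resets the diagonal. Projection onto $\mathcal B$ also clips the other entries.

**Definition 2.1 (Clipped and Box-Free AAP).** For $\mathcal C\in\{\mathcal A,\mathcal B\}$, set
$$\mathbf X_0^{\mathcal C}=\mathbf S+\mathbf G,\qquad \mathbf X_{t+1}^{\mathcal C}=\tfrac12\Big((\mathbf X_t^{\mathcal C})_++\mathsf{proj}_{\mathcal C}(\mathbf X_t^{\mathcal C})\Big).$$
The choice $\mathcal C=\mathcal B$ is *clipped AAP*, the iteration of [1]. The choice $\mathcal C=\mathcal A$ is *box-free AAP*, a variant that [1] mentions without a risk analysis.

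**Lemma 2.2 (Convergence [1, 12]).** Both update maps are nonexpansive and fix every point of $\mathcal E_n$. The iterates converge to a limit $\mathbf X_\infty^{\mathcal C}\in\mathcal E_n$, and $\|\mathbf X_t^{\mathcal C}-\mathbf S\|$ is nonincreasing in $t$.

**Random Matrices.** Let $\mathsf{sc}$ be the semicircle law on $[-2,2]$, and put $\mathbf H=\mathbf G/(\sigma\sqrt{n/2})$.

**Lemma 2.3 (Standard Estimates).**

- (a) $\mathbb E\|\mathbf G\|_{\rm op}^4\le C\sigma^4n^2$.
- (b) If $f$ is $1$-Lipschitz in Frobenius norm, then $\Pr[f(\mathbf G)\le\mathbb Ef(\mathbf G)-x]\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$.
- (c) $\mathbb E\,W_2^2(\mu_{\mathbf H},\mathsf{sc})\le C/n$.

*Proof.* Parts (a) and (b) are the usual spectral-norm and Gaussian concentration bounds [13].

For (c), we use a weak form of eigenvalue rigidity [14, Theorem 2.2]. With probability at least $1-Cn^{-2}$, for all $j$, the $j$-th smallest eigenvalue of $\mathbf H$ is within $Cn^{-1/2}$ of the $j/n$-quantile of $\mathsf{sc}$. The uniform law on these quantiles is at squared $W_2$-distance at most $16/n$ from $\mathsf{sc}$. On the exceptional event, use $W_2\le\|\mathbf H\|_{\rm op}+2$, part (a) and Cauchy–Schwarz. ∎

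## 3 Risk of Averaged Alternating Projections

### 3.1 Clipped AAP

**Clipping Bias.** Let $w\sim\mathcal N(0,\sigma^2/2)$. Clipping a noisy score $s\in[0,1]$ creates the bias
$$\beta(s)=s-\mathbb E\operatorname{clip}(s+w)=\int_0^s\Pr[\,|u+w|\ge1\,]\,du .$$
Later iterations cannot remove a fixed fraction of this bias.

**Theorem 3.1 (Bias and Worst-Case Risk of Clipped AAP).** For every $\sigma>0$ and every $\mathbf S\in\mathcal E_n\setminus\{\mathbf I\}$,
$$\|\mathbb E\mathbf X_\infty^{\mathcal B}-\mathbf S\|\ \ge\ \frac{\sum_{i\ne j}|S_{ij}|\,\beta(|S_{ij}|)}{4\|\mathbf S-\mathbf I\|}\ \ge\ \frac14\Pr[|w|\ge1]\,\|\mathbf S-\mathbf I\|. \tag{1}$$
Moreover,
$$c\,n^2\min\{\sigma^2,1\}\ \le\ \sup_{\mathbf S\in\mathcal E_n}\mathbb E\|\mathbf X_\infty^{\mathcal B}-\mathbf S\|^2\ \le\ 4n^2\min\{\sigma^2,1\}. \tag{2}$$
The lower bound in (2) holds at the rank-one input $\mathbf S=\mathbf 1\mathbf 1^\top$.

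*Proof.* See Appendix A.1. ∎

At large noise, the mean output loses the signal altogether.

**Theorem 3.2 (Collapse at Large Noise).** For every $\sigma\ge1$ and every $\mathbf S\in\mathcal E_n$,
$$\|\mathbb E\mathbf X_\infty^{\mathcal B}-\mathbf I\|\le Cn\big(\sigma^{-1/4}+e^{-cn}\big).$$
Consequently,
$$\mathbb E\|\mathbf X_\infty^{\mathcal B}-\mathbf S\|^2\ \ge\ \|\mathbf I-\mathbf S\|^2-Cn^2\big(\sigma^{-1/4}+e^{-cn}\big).$$

*Proof.* See Appendix A.2. ∎

By Lemma 2.2, these risk lower bounds also hold for the iterate selected by any stopping rule. Appendix A.3 treats the final normalization used in [1] and the version of the iteration in [2].

### 3.2 Box-Free AAP

**Effective Rank.** Define
$$r_\sigma(\mathbf S)=\sum_{j=1}^n\min\Big\{1,\frac{s_j}{\sigma\sqrt n}\Big\}.$$
Since $\sum_js_j=n$,
$$\min\{1,\sqrt n/\sigma\}\ \le\ r_\sigma(\mathbf S)\ \le\ \min\{\operatorname{rank}\mathbf S,\ \sqrt n/\sigma\}. \tag{3}$$

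**Theorem 3.3 (Rank-Adaptive Risk of Box-Free AAP).** For every $\sigma>0$ and every $\mathbf S\in\mathcal E_n$,
$$\boxed{\ \mathbb E\|\mathbf X_\infty^{\mathcal A}-\mathbf S\|^2\ \le\ C\sigma^2n\,r_\sigma(\mathbf S)\ \le\ C\min\{\sigma^2n\operatorname{rank}\mathbf S,\ \sigma n^{3/2}\}.\ }$$

*Proof.* See Appendix B.3. ∎

*Remark (Gram-smoothness).* The rank-aware bound of [1] assumes that the tangent cone of $\mathcal E_n$ at $\mathbf S$ equals the fixed-rank tangent space. This fails at every singular $\mathbf S$. The feasible direction $\mathbf I-\mathbf S$ has a positive definite compression to $\ker\mathbf S$, whereas every fixed-rank tangent vector has zero compression. Theorem 3.3 makes no such assumption.

**Theorem 3.4 (Universal Risk Curve).** There is a sequence of positive universal constants $(\gamma_t)_{t\ge0}$ with
$$\gamma_t^2\sim\frac{8}{105\pi}\Big(\frac{10\pi}{t}\Big)^{7/3}\qquad(t\to\infty)$$
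such that, for every $0<\sigma\le\sqrt n$ and every $\mathbf S\in\mathcal E_n$,
$$\mathbb E\sup_{t\ge0}\Big(\|\mathbf X_t^{\mathcal A}-\mathbf S\|-\sigma n\gamma_t\Big)^2\ \le\ C\sigma^2n\,r_\sigma(\mathbf S). \tag{4}$$

*Proof.* See Appendix B.3. ∎

The proof compares the iteration with one that subtracts a multiple of the identity instead of resetting the diagonal. The comparison acts on eigenvalues only, and it gradually soft-thresholds the noise. Its diagonal error has a random part with summable variance and a systematic part of fixed sign. The diagonal of the true iterate stays essentially above one. As a result, the systematic part is charged in proportion to the total threshold, rather than once per iteration.

**Corollary 3.5 (Iteration Complexity).** Let $\sigma\le\sqrt n$ and $r=r_\sigma(\mathbf S)$. If $t\ge(n/r)^{3/7}$, then $\mathbb E\|\mathbf X_t^{\mathcal A}-\mathbf S\|^2\le C\sigma^2nr$. Conversely, if this risk is at most $K\sigma^2nr$ for some $K\ge1$, then $t+1\ge c\,(n/(Kr))^{3/7}$.

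*Proof.* We have $c(t+1)^{-7/3}\le\gamma_t^2\le C(t+1)^{-7/3}$. By (4), the square root of the risk differs from $\sigma n\gamma_t$ by at most $C\sigma\sqrt{nr}$. Both claims follow. ∎

**Risk Scaling: Clipped vs. Box-Free AAP.** The table gives worst-case risks over inputs of rank at most $r$, for fixed privacy parameters.

| Post-processing | General $\sigma$ | Adjacency (O) | Adjacency (R) |
|---|---|---|---|
| None | $\Theta(\sigma^2n^2)$ | $\Theta(n^2)$ | $\Theta(\eta^2n^3)$ |
| Clipped AAP | $\Theta(n^2\min\{\sigma^2,1\})$ | $\Theta(n^2)$ | $\ge(1-o(1))n^2$ for every $\eta$ |
| Box-free AAP | $\mathcal O(\min\{\sigma^2nr,\sigma n^{3/2}\})$ | $\mathcal O(\min\{nr,n^{3/2}\})$ | $\mathcal O(n^2\min\{\eta^2r,\eta\})$ |

## 4 Conclusion

The constraints $|S_{ij}|\le1$ have no effect on the elliptope or on its metric projection. Inside averaged alternating projections, they create a bias that cancels the worst-case benefit of the PSD constraint. Removing them leaves privacy unchanged and adds no cost per iteration. The resulting solver attains the global and rank-aware bounds that motivated the exact projection.

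## 5 Limitations and Future Works

Our results concern Frobenius risk. Shrinkage toward the identity can preserve rankings, so the lower bounds do not contradict the ranking experiments in [1]. We compare box-free AAP with the bounds for the exact projection, and do not claim that the two estimators have equal risk at each input. The universal constants are not optimized, and we report no experiments. The upper bound uses orthogonal invariance of the noise, and we do not know whether a bound on its spectral norm alone would suffice.

## Appendix A. Supplementary Details for Clipped AAP: Omitted Lemmas and Proofs

In this appendix $\mathbf X_t=\mathbf X_t^{\mathcal B}$. Let $\mathbf X_t'$ be the clipped iteration started at $\mathbf I+\mathbf G$, with the same $\mathbf G$, and put
$$D_t=\mathbb E\|\mathbf X_t-\mathbf X_t'\|.$$
The PSD projection is nonexpansive, so
$$D_{t+1}\le\tfrac12D_t+\tfrac12\Big(\mathbb E\|\mathsf{proj}_{\mathcal B}(\mathbf X_t)-\mathsf{proj}_{\mathcal B}(\mathbf X_t')\|^2\Big)^{1/2}. \tag{5}$$

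### A.1 Persistence of the Clipping Bias

**Lemma A.1 (Reference Run).** For every $t\ge0$, $\|\mathbb E\mathbf X_\infty-\mathbf I\|\le D_t$.

*Proof.* Let $\boldsymbol\Gamma$ be diagonal with entries $\pm1$. Conjugation by $\boldsymbol\Gamma$ commutes with both projections and preserves the law of $\mathbf I+\mathbf G$. Hence $\boldsymbol\Gamma\mathbf X_\infty'\boldsymbol\Gamma$ has the same law as $\mathbf X_\infty'$. All off-diagonal entries of $\mathbf X_\infty'$ therefore have mean zero, and $\mathbb E\mathbf X_\infty'=\mathbf I$. Jensen's inequality and nonexpansiveness give
$$\|\mathbb E\mathbf X_\infty-\mathbf I\|\le\mathbb E\|\mathbf X_\infty-\mathbf X_\infty'\|\le D_t.\qquad∎$$

*Proof of Theorem 3.1.* Put $a=\|\mathbf S-\mathbf I\|=D_0$ and $b=\sum_{i\ne j}|S_{ij}|\beta(|S_{ij}|)$.

For $s\in[0,1]$, the variable $\operatorname{clip}(s+w)-\operatorname{clip}(w)$ lies in $[0,s]$ and has mean $s-\beta(s)$. Its second moment is thus at most $s^2-s\beta(s)$. By symmetry, the same bound holds for negative $s$, with $|s|$ in place of $s$. Summing over the off-diagonal entries and using (5),
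$$D_1\le\tfrac12a+\tfrac12\sqrt{a^2-b}\le a-\frac b{4a}.$$
Lemma A.1 and the triangle inequality give $\|\mathbb E\mathbf X_\infty-\mathbf S\|\ge b/(4a)$.

Among intervals of length two, the centered one has the largest mass under the law of $w$. Hence $\beta(s)\ge s\Pr[|w|\ge1]$, which completes the proof of (1).

For $\mathbf S=\mathbf 1\mathbf 1^\top$ we have $a^2=n(n-1)$ and $b=a^2\beta(1)$, where
$$\beta(1)\ge\int_0^1\Pr[w\ge v]\,dv\ge c\min\{\sigma,1\}.$$
The risk is at least the squared bias, which gives the lower bound in (2).

For the upper bound, Lemma 2.2 gives $\|\mathbf X_\infty-\mathbf S\|\le\|\mathbf G\|$, and $\mathcal E_n$ has diameter at most $2n$. ∎

### A.2 Collapse at Large Noise

**Lemma A.2 (Anti-Concentration).** For $i\ne j$ and $x>0$,
$$\Pr[\,|(\mathbf G_+)_{ij}|\le x\,]\le C\,(x/\sigma+e^{-cn}).$$
The same bound holds for $G_{ij}$.

*Proof.* The claim for $G_{ij}$ follows from its Gaussian density. For $\mathbf G_+$ we may assume $n\ge4$, by enlarging $C$.

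Let $v(\mathbf M)\in\mathbb R^{n-1}$ be column $i$ of $\mathbf M$ with its diagonal entry removed. We have $v(\mathbf G)=v(\mathbf G_+)-v((-\mathbf G)_+)$, and $-\mathbf G$ has the law of $\mathbf G$. Therefore
$$\mathbb E\|v(\mathbf G_+)\|\ge\tfrac12\mathbb E\|v(\mathbf G)\|\ge2c_1\sigma\sqrt n$$
for a universal $c_1>0$. The map $\mathbf G\mapsto\|v(\mathbf G_+)\|$ is $1$-Lipschitz. By Lemma 2.3(b), $\|v(\mathbf G_+)\|\ge c_1\sigma\sqrt n$ except with probability $e^{-c_1^2n/2}$.

Conjugating by orthogonal matrices that fix the $i$-th basis vector shows that $v(\mathbf G_+)$ is rotation invariant. Given its length, its direction is uniform on the sphere. Each coordinate of such a direction has density at most $C\sqrt n$, and the claim follows. ∎

*Proof of Theorem 3.2.* Set $\mathbf N_0=\mathbf G$ and $\mathbf N_t=2^{-t}\mathbf G_+$ for $t\ge1$, so that $\mathbf N_{t+1}=\frac12(\mathbf N_t)_+$. Every matrix in $\mathcal B$ has norm at most $n$. Hence
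$$\|\mathbf X_{t+1}-\mathbf N_{t+1}\|\le\tfrac12\|\mathbf X_t-\mathbf N_t\|+\tfrac n2,$$
and the same holds for $\mathbf X_t'$. By induction,
$$\|\mathbf X_t-\mathbf N_t\|\le n\quad\text{and}\quad\|\mathbf X_t'-\mathbf N_t\|\le n\qquad\text{for all }t. \tag{6}$$

Let $M=\sigma^{1/4}\ge1$, and take any $t$ with $2^t\le M$. Call an off-diagonal position *good* if the entry of $\mathbf N_t$ has modulus at least $2M$ and the entries of $\mathbf X_t$ and $\mathbf X_t'$ are both within $M$ of it. At a good position, both iterates are clipped to the same value in $\{\pm1\}$.

By Lemma A.2 and (6), the expected number of off-diagonal positions that are not good is at most
$$Cn^2\big(2^{t+1}M/\sigma+e^{-cn}\big)+2n^2/M^2\le Cn^2\big(M^{-2}+e^{-cn}\big).$$
Clipped entries differ by at most $2$. After changing the constants, (5) gives
$$D_{t+1}\le\tfrac12D_t+Cn\big(M^{-1}+e^{-cn}\big).$$
Start from $D_0\le n$ and iterate up to $t_*=\lfloor\log_2M\rfloor$. This gives $D_{t_*}\le Cn(M^{-1}+e^{-cn})$, and Lemma A.1 proves the first assertion.

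The second follows from $\|\mathbf S-\mathbf I\|\le n$ and
$$\mathbb E\|\mathbf X_\infty-\mathbf S\|^2\ge\|\mathbb E\mathbf X_\infty-\mathbf S\|^2\ge\|\mathbf S-\mathbf I\|^2-2\|\mathbf S-\mathbf I\|\,\|\mathbb E\mathbf X_\infty-\mathbf I\|.\qquad∎$$

### A.3 Implementation Variants

**Final normalization.** The algorithm of [1] ends with a PSD projection and a diagonal rescaling. Suppose it exits through its tolerance test with $\tau<1/2$. The last iterate $\mathbf X$ is then within $\tau$ of both the PSD cone and $\mathcal B$. Thus $\mathbf M=\mathbf X_+$ satisfies
$$\|\mathbf M-\mathbf X\|\le\tau,\qquad\|\operatorname{diag}\mathbf M-\mathbf 1\|\le2\tau.$$
The output has entries $\widehat S_{ij}=M_{ij}/\sqrt{M_{ii}M_{jj}}\in[-1,1]$, so
$$|M_{ij}-\widehat S_{ij}|\le\max\{|M_{ii}-1|,|M_{jj}-1|\}.$$
Hence $\|\widehat{\mathbf S}-\mathbf X\|\le\tau+\sqrt{8n}\,\tau\le4\tau\sqrt n$. The lower bounds on the root risk change by at most this amount.

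**Other decompositions.** In [2], the diagonal is clipped rather than fixed, and the PSD cone may be intersected with a centered Frobenius ball. These projections are still nonexpansive and commute with sign conjugation. The two starting matrices have equal diagonals, so the estimate on $D_1$ is unchanged. The proof of Lemma A.1 then bounds the off-diagonal part of $\mathbb E\mathbf X_t$ by $D_1$ for every $t\ge1$. Therefore (1) holds for these variants too, at every iterate $t\ge1$ and in the limit.

## Appendix B. Supplementary Details for Box-Free AAP: Omitted Propositions, Lemmas and Proofs

### B.1 The Scalar Recursion

Let $\mu$ be a compactly supported probability law on $\mathbb R$, and let $z_0\sim\mu$. Define
$$c_t=\mathbb E_\mu z_t,\qquad z_{t+1}=\tfrac12\big((z_t)_++z_t-c_t\big), \tag{7}$$
and put
$$\theta_t=\tfrac12\sum_{s<t}c_s,\qquad\rho_t(\mu)=(\mathbb E_\mu z_t^2)^{1/2}.$$
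For a given $\mu$, each $z_t$ is a deterministic function $f_t(z_0)$.

**Lemma B.1 (Basic Properties).**

- (a) The functional $\rho_t$ is $1$-Lipschitz in $W_2$, is homogeneous under positive dilations, and satisfies $\rho_t\le\rho_0$.
- (b) If $\mu$ is supported in $[-\lambda,\lambda]$, then $c_t\ge0$ for $t\ge1$. Moreover, $|\theta_t|\le\lambda$ and $|\theta_t+c_t|\le\lambda$ for all $t\ge0$.
- (c) Under the same assumption, $\sum_{t\ge0}\rho_t(\mu)^2\le18\lambda^2$.

*Proof.* (a) The update in (7) averages the $L^2$ projections onto the nonnegative cone and the mean-zero subspace. It is therefore nonexpansive and positively homogeneous, and it fixes $0$. For the Lipschitz bound, apply it to an optimal coupling.

(b) Taking means in (7) gives
$$c_{t+1}=\tfrac12\mathbb E_\mu(z_t)_+\ge0. \tag{8}$$
Write $z_{t+1}=g(z_t)-c_t/2$ with $g(x)=\max\{x,x/2\}$, and let $h_t=\operatorname{ess\,sup}z_t$. Since $g$ is continuous and increasing, $h_{t+1}=g(h_t)-c_t/2$.

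For $t\ge1$ we have $h_t\ge c_t\ge0$, so $g(h_t)=h_t$. By induction, $h_t=g(h_0)-\theta_t$ for $t\ge1$. Hence
$$-\lambda/2\le\theta_1\le\theta_t\le\theta_t+c_t\le g(h_0)\le\lambda\qquad(t\ge1). \tag{9}$$
For $t=0$, use $\theta_0=0$ and $|c_0|\le\lambda$.

(c) By (9), $\sum_{t\ge1}c_t\le3\lambda$, and $c_t\le3\lambda/2$ for $t\ge1$. Since $g$ is $1$-Lipschitz, $z_t$ takes values in an interval of length at most $2\lambda$. The positive and negative parts of $z_t-c_t$ have equal means, and their essential suprema sum to at most $2\lambda$. For $t\ge1$ this gives
$$\operatorname{Var}z_t\le2\lambda\,\mathbb E_\mu(z_t-c_t)_+\le2\lambda\,\mathbb E_\mu(z_t)_+=4\lambda c_{t+1}.$$
Therefore
$$\sum_{t\ge0}\rho_t^2\le\lambda^2+\sum_{t\ge1}\big(4\lambda c_{t+1}+\tfrac32\lambda c_t\big)\le18\lambda^2.\qquad∎$$

**Lemma B.2 (Semicircle Asymptotics).** We have $\rho_t(\mathsf{sc})>0$ for every $t$, and
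$$\rho_t(\mathsf{sc})^2\sim\frac{16}{105\pi}\Big(\frac{10\pi}t\Big)^{7/3}.$$

*Proof.* Here $c_0=0$, so $c_t\ge0$ for all $t$. By induction,
$$(z_t)_+=(z_0-\theta_t)_+,\qquad h_t=2-\theta_t.$$
Since $0\le c_t\le h_t$, we have $h_t/2\le h_{t+1}\le h_t$. In particular $h_t>0$, and so $\rho_t>0$.

Put $F_p(h)=\mathbb E_{\mathsf{sc}}(z_0-2+h)_+^p$. As $y\downarrow0$, the semicircle density at $2-y$ is asymptotic to $\sqrt y/\pi$. Evaluating two beta integrals gives
$$F_1(h)\sim\frac4{15\pi}h^{5/2},\qquad F_2(h)\sim\frac{16}{105\pi}h^{7/2}\qquad(h\downarrow0).$$
By (8),
$$h_{t+1}=h_t-\tfrac14F_1(h_{t-1})\qquad(t\ge1).$$
The limit of $h_t$ is a nonnegative zero of $F_1$, so $h_t\to0$. Because $h_{t-1}\le2h_t$, the recursion also gives $h_{t+1}/h_t\to1$. Consequently,
$$h_{t+1}^{-3/2}-h_t^{-3/2}\longrightarrow\frac32\cdot\frac14\cdot\frac4{15\pi}=\frac1{10\pi}.$$
Thus $h_t\sim(10\pi/t)^{2/3}$ and $c_t=\mathcal O(t^{-5/3})$.

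Finally, $a_t=\operatorname{ess\,sup}(-z_t)_+$ satisfies $a_{t+1}\le\frac12(a_t+c_t)$, so $a_t=\mathcal O(t^{-5/3})$. Hence $\rho_t^2=F_2(h_t)+\mathcal O(t^{-10/3})$, which proves the claim. ∎

### B.2 Comparison with the Scalar Recursion

In the rest of this appendix $\mathbf X_t=\mathbf X_t^{\mathcal A}$. The next result does not require Gaussian noise.

**Proposition B.3 (Uniform Comparison).** Let $\mathbf G$ be any random symmetric matrix whose law is invariant under orthogonal conjugation. Put $\lambda=\|\mathbf G\|_{\rm op}$. For every $\mathbf S\in\mathcal E_n$,
$$\mathbb E\sup_{t\ge0}\Big(\|\mathbf X_t-\mathbf S\|-\sqrt n\,\rho_t(\mu_{\mathbf G})\Big)^2\le100\,\mathbb E\Big[\lambda^2+\lambda\sum_j\min\{s_j,\lambda\}\Big].$$

*Proof.* Condition on $\lambda$. The conditional law of $\mathbf G$ is still orthogonally invariant, so we may treat $\lambda$ as a constant.

Let $\mathbf P$ be the spectral projector of $\mathbf S$ onto its eigenvalues above $2\lambda$. Put
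$$\mathbf Q=\mathbf I-\mathbf P,\qquad k=\operatorname{rank}\mathbf P,\qquad m=n-k,$$
$$L=\sum_j\min\{s_j,2\lambda\}=\operatorname{tr}(\mathbf{QS})+2\lambda k.$$
We will use the two estimates
$$\|\mathbf{QS}\|^2\le2\lambda\operatorname{tr}(\mathbf{QS}),\qquad\|\mathbf G-\mathbf{QGQ}\|^2=\|\mathbf{PG}\|^2+\|\mathbf{QGP}\|^2\le2k\lambda^2. \tag{10}$$

*Step (i): The comparison sequence.* Let $\mu$ be the spectral distribution of the compression of $\mathbf G$ to $\operatorname{range}\mathbf Q$. If $m=0$, take $\mu=\delta_0$. In either case $\mu$ is supported in $[-\lambda,\lambda]$. Run (7) from $\mu$.

Let $\mathbf Z_t$ be $f_t$ applied to this compression, extended by zero on $\operatorname{range}\mathbf P$. Then
$$\mathbf Z_0=\mathbf{QGQ},\qquad\mathbf Z_{t+1}=\tfrac12\big((\mathbf Z_t)_++\mathbf Z_t-c_t\mathbf Q\big),$$
$$\operatorname{tr}\mathbf Z_t=mc_t,\qquad\|\mathbf Z_t\|=\sqrt m\,\rho_t(\mu).$$
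Define
$$\mathbf Y_t=\mathbf{PS}-(\lambda+\theta_t)\mathbf P+\mathbf Z_t.$$
This matrix is block diagonal with respect to $\mathbf P$ and $\mathbf Q$. Its first block is PSD, because $\lambda+\theta_t\le2\lambda$ by Lemma B.1(b). Since $\theta_{t+1}=\theta_t+c_t/2$, it follows that
$$\mathbf Y_{t+1}=\tfrac12\big((\mathbf Y_t)_++\mathbf Y_t-c_t\mathbf I\big). \tag{11}$$

*Step (ii): The two diagonals.* Write $d(\mathbf X)=\operatorname{diag}\mathbf X-\mathbf 1$. Since $\operatorname{diag}\mathbf S=\mathbf 1$,
$$d(\mathbf Y_t)=c_t\mathbf 1+\boldsymbol\xi_t-\mathbf b_t, \tag{12}$$
where
$$\boldsymbol\xi_t=\operatorname{diag}(\mathbf Z_t-c_t\mathbf Q),\qquad\mathbf b_t=\operatorname{diag}\big(\mathbf{QS}+(\lambda+\theta_t+c_t)\mathbf P\big).$$
By Lemma B.1(b), $0\le\lambda+\theta_t+c_t\le2\lambda$. Hence $\mathbf b_t$ is entrywise nonnegative, and its entries sum to at most $L$.

For the true iterates, $(\mathbf X_t)_+\succeq\mathbf X_t$ gives, entrywise,
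$$d(\mathbf X_{t+1})=\tfrac12d\big((\mathbf X_t)_+\big)\ge\tfrac12d(\mathbf X_t).$$
Since $d(\mathbf X_0)=\operatorname{diag}\mathbf G\ge-\lambda\mathbf 1$, we obtain
$$d(\mathbf X_t)\ge-2^{-t}\lambda\mathbf 1. \tag{13}$$

*Step (iii): An energy inequality.* Put $\mathbf E_t=\mathbf X_t-\mathbf Y_t$ and $\mathbf u_t=d(\mathbf X_t)-c_t\mathbf 1$. Subtracting (11) from the box-free update gives
$$\mathbf E_{t+1}=\tfrac12\big((\mathbf X_t)_+-(\mathbf Y_t)_+\big)+\tfrac12\big(\mathbf E_t-\operatorname{Diag}\mathbf u_t\big).$$
By (12), $\operatorname{diag}\mathbf E_t=\mathbf u_t-\boldsymbol\xi_t+\mathbf b_t$. Hence
$$\begin{aligned}\|\mathbf E_t-\operatorname{Diag}\mathbf u_t\|^2&=\|\mathbf E_t\|^2-\|\mathbf u_t\|^2+2\langle\boldsymbol\xi_t,\mathbf u_t\rangle-2\langle\mathbf b_t,\mathbf u_t\rangle\\&\le\|\mathbf E_t\|^2+\|\boldsymbol\xi_t\|^2-2\langle\mathbf b_t,\mathbf u_t\rangle.\end{aligned}$$
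By (13), every entry of $-\mathbf u_t$ is at most $c_t+2^{-t}\lambda$. This number is nonnegative for all $t\ge0$, so
$$-\langle\mathbf b_t,\mathbf u_t\rangle\le(c_t+2^{-t}\lambda)L.$$
Convexity of the squared norm and nonexpansiveness of the PSD projection now give
$$\|\mathbf E_{t+1}\|^2\le\|\mathbf E_t\|^2+\tfrac12\|\boldsymbol\xi_t\|^2+(c_t+2^{-t}\lambda)L. \tag{14}$$

The coefficients of $L$ have bounded partial sums:
$$\sum_{s<t}(c_s+2^{-s}\lambda)\le2\theta_t+2\lambda\le4\lambda.$$
The initial difference is $\mathbf E_0=\mathbf{QS}+(\lambda\mathbf P+\mathbf G-\mathbf{QGQ})$, and these two summands are orthogonal. By (10),
$$\|\mathbf E_0\|^2\le2\lambda\operatorname{tr}(\mathbf{QS})+(1+\sqrt2)^2k\lambda^2\le3\lambda L.$$
Summing (14) gives the pathwise bound
$$\sup_t\|\mathbf E_t\|^2\le7\lambda L+\tfrac12\sum_{t\ge0}\|\boldsymbol\xi_t\|^2. \tag{15}$$

*Step (iv): Diagonal fluctuations.* If $m=0$, then $\boldsymbol\xi_t=0$. Otherwise, conjugate $\mathbf G$ by an independent Haar orthogonal map of $\operatorname{range}\mathbf Q$, extended by the identity on $\operatorname{range}\mathbf P$. This preserves the law of $\mathbf G$ and leaves $\mu$ unchanged. It conjugates the traceless matrix $\mathbf Z_t-c_t\mathbf Q$ by the same map.

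For a uniform unit vector $\mathbf x\in\mathbb R^m$ and a traceless symmetric $m\times m$ matrix $\mathbf M$,
$$\mathbb E(\mathbf x^\top\mathbf M\mathbf x)^2=\frac{2\|\mathbf M\|^2}{m(m+2)}.$$
Column $i$ of $\mathbf Q$ has squared length $Q_{ii}$, and $\sum_iQ_{ii}^2\le m$. Also $\|\mathbf Z_t-c_t\mathbf Q\|^2\le m\rho_t(\mu)^2$. Therefore
$$\mathbb E\|\boldsymbol\xi_t\|^2=\frac{2\sum_iQ_{ii}^2}{m(m+2)}\,\mathbb E\|\mathbf Z_t-c_t\mathbf Q\|^2\le2\,\mathbb E\rho_t(\mu)^2.$$
Combining this with Lemma B.1(c) and (15),
$$\mathbb E\sup_t\|\mathbf E_t\|^2\le7\lambda L+18\lambda^2. \tag{16}$$

*Step (v): Return to $\mathbf S$ and $\mu_{\mathbf G}$.* We have
$$\mathbf X_t-\mathbf S=\mathbf E_t+\mathbf Z_t-\big(\mathbf{QS}+(\lambda+\theta_t)\mathbf P\big).$$
By (10), the term in parentheses has squared norm at most $2\lambda\operatorname{tr}(\mathbf{QS})+4\lambda^2k=2\lambda L$. Hence
$$\Big|\|\mathbf X_t-\mathbf S\|-\sqrt m\,\rho_t(\mu)\Big|\le\|\mathbf E_t\|+\sqrt{2\lambda L}. \tag{17}$$

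Next, $\mu_{\mathbf{QGQ}}=\frac mn\mu+\frac kn\delta_0$, so $nW_2^2(\mu,\mu_{\mathbf{QGQ}})\le k\lambda^2$. The Hoffman–Wielandt inequality and (10) give
$$nW_2^2(\mu_{\mathbf{QGQ}},\mu_{\mathbf G})\le\|\mathbf G-\mathbf{QGQ}\|^2\le2k\lambda^2.$$
Also $(\sqrt n-\sqrt m)\rho_t(\mu)\le\lambda\sqrt k$. By Lemma B.1(a) and $\lambda k\le L/2$,
$$\big|\sqrt m\,\rho_t(\mu)-\sqrt n\,\rho_t(\mu_{\mathbf G})\big|\le(2+\sqrt2)\lambda\sqrt k\le(1+\sqrt2)\sqrt{\lambda L}. \tag{18}$$

Adding (17) and (18),
$$\Big|\|\mathbf X_t-\mathbf S\|-\sqrt n\,\rho_t(\mu_{\mathbf G})\Big|\le\|\mathbf E_t\|+4\sqrt{\lambda L}.$$
By (16), the expected supremum of the square of the left side is at most $46\lambda L+36\lambda^2$. Use $L\le2\sum_j\min\{s_j,\lambda\}$ and average over $\lambda$. ∎

### B.3 Proofs of the Risk Bounds

*Proof of Theorem 3.4.* Define $\gamma_t=\rho_t(\mathsf{sc})/\sqrt2$. Lemma B.2 gives its positivity and its asymptotics.

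By Lemma 2.3(a), $\mathbb E\lambda^2\le C\sigma^2n$. Therefore
$$\mathbb E[\lambda\min\{s_j,\lambda\}]\le\min\{s_j\mathbb E\lambda,\ \mathbb E\lambda^2\}\le C\sigma^2n\min\Big\{1,\frac{s_j}{\sigma\sqrt n}\Big\}.$$
The right side of Proposition B.3 is thus at most $C\sigma^2n(1+r_\sigma(\mathbf S))$.

By Lemma B.1(a),
$$\sup_t\big|\sqrt n\,\rho_t(\mu_{\mathbf G})-\sigma n\gamma_t\big|\le\frac{\sigma n}{\sqrt2}\,W_2(\mu_{\mathbf H},\mathsf{sc}).$$
The second moment of the right side is at most $C\sigma^2n$, by Lemma 2.3(c).

For $\sigma\le\sqrt n$, (3) gives $r_\sigma(\mathbf S)\ge1$. Combining the two estimates proves (4). ∎

*Proof of Theorem 3.3.* If $\sigma\le\sqrt n$, let $t\to\infty$ in (4) and use $\gamma_t\to0$.

If $\sigma>\sqrt n$, then $s_j\le n<\sigma\sqrt n$ for every $j$. Hence $\sigma^2n\,r_\sigma(\mathbf S)=\sigma n^{3/2}>n^2$. Since $\mathbf X_\infty$ and $\mathbf S$ both lie in $\mathcal E_n$, we have $\|\mathbf X_\infty-\mathbf S\|^2\le4n^2$, which gives the first inequality in this case too.

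The second inequality follows from (3). ∎
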